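# Event-Triggered Attitude Consensus of Generic Rigid Bodies with Bounded Torques and Small Disturbances: A Sharp ρ²/log ρ Bound on the Worst-Case Number of Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many control updates a network of fast-spinning rigid bodies needs to reach attitude consensus within a fixed tolerance. The torques are bounded, their components are constant or monotone between events, and each body is subject to a small worst-case disturbance. Firstly, for generic inertias and generic initial angular velocities of size $\rho\to\infty$, every protocol is shown to need $(\Gamma_i-o(1))\rho^2/\log\rho$ events at body $i$. This holds even if the protocol knows the inertias and monitors the whole state continuously. The constant $\Gamma_i$ is explicit and is the same for every positive disturbance level. Secondly, a self-triggered algorithm is constructed that knows only bounds on the inertias and takes exact measurements only at its events. For sufficiently small disturbances, it attains the lower bound within a factor arbitrarily close to one. Finally, the lower bound is applied to a two-body instance of the compensator-based learning scheme of Jin et al.

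## I. Introduction

Attitude consensus asks a group of rigid bodies to agree on their orientations and angular velocities [2]. Event-triggered and self-triggered control [3]–[5] aim to perform such tasks with few control updates, and they remain an active subject in attitude control [6], [7].

Jin et al. [1] combined these mechanisms with reinforcement learning for rigid bodies with unknown dynamics. Their analysis addresses ultimate boundedness and the exclusion of Zeno behavior, under a linear growth assumption on the drift. The savings in events are illustrated by simulation, and additional events are described as the price of self-triggering. However, the gyroscopic drift is quadratic, so a fast-spinning body evolves on a short time scale. This raises two questions. How many events can any triggering rule save at high spin? How much of that saving is lost when the inertias are unknown and the state is not monitored between events?

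The closest results do not answer these questions. Scaling laws for inter-event times [5] and the effect of small disturbances on event separation [8] concern given triggering rules. Classical time-optimal detumbling [9] uses a continuously varying torque. Ovseevich [10] studied switching counts for a weakly controlled pendulum, but along time-optimal trajectories of a known, undisturbed system. We know of no earlier sharp event count that applies to all rigid-body protocols.

Our proofs build on two classical facts. A small constant body-fixed torque leaves an adiabatic invariant almost unchanged, with a delicate behavior near separatrices [11], [12]. A trajectory close to the separatrix also lingers near the intermediate axis for a logarithmically long time [13]. The new step is to bound the change of the invariant by the total variation of an arbitrary torque, uniformly across the separatrix and with the best constant. The contributions are the following.

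1) For generic inertias and initial spins of size $\rho$, and any positive disturbance level, every protocol with bounded, piecewise monotone torques needs $(\Gamma_i-o(1))\rho^2/\log\rho$ events at body $i$ in the worst case. Sampling at a rate proportional to the spin uses order $\rho^2$ events, so only a logarithmic factor can be saved.

2) For generic data and small disturbances, a self-triggered algorithm with unknown inertias attains this count within a factor arbitrarily close to one. Hence, as the disturbance level tends to zero, neither knowledge of the inertias nor continuous monitoring improves the leading term.

Section II collects facts about free rotation. Section III formulates the problem and constructs the disturbance. Section IV proves the two bounds, Section V treats an example from [1], and Section VI concludes.

## II. Preliminaries

### A. Notations

The Euclidean or Frobenius norm is $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the usual vector norms. We write $|I|$ for the measure of a set $I$ and $\operatorname{Var}_I\phi$ for the total variation of $\phi$ on an interval $I$. The sign function acts componentwise, with $\operatorname{sgn}0=1$.

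The letters $c,C$ denote positive constants that may change from line to line. All constants, including those in $O(\cdot)$, are independent of $\rho$, the protocol, the initial attitudes and the disturbance signal. The terms $o(1)$ tend to zero as $\rho\to\infty$, with the same uniformity.

### B. Free Rotation of a Triaxial Body

A body is *triaxial* if its inertia is $J=U\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)U^\top$ with $0<\lambda_1<\lambda_2<\lambda_3$ and $U=[p_1,p_2,p_3]\in SO(3)$. Put

$$k_1=\frac{\lambda_3-\lambda_2}{\lambda_1},\qquad k_2=\frac{\lambda_3-\lambda_1}{\lambda_2},\qquad k_3=\frac{\lambda_2-\lambda_1}{\lambda_3},$$

$$B=-\operatorname{diag}\big(\sqrt{k_2k_3},\sqrt{k_1k_3},\sqrt{k_1k_2}\big)U^\top .$$

In the coordinates $X=(x,y,z)=B\omega$, Euler's equation $J\dot\omega=-\omega\times J\omega+\tau+d$ becomes

$$\dot X=(yz,\,-xz,\,xy)+v+w,\qquad v=BJ^{-1}\tau,\quad w=BJ^{-1}d. \tag{1}$$

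Scaling $J$ does not change $B$. Equation (1) keeps its form if $x$ and $z$ are exchanged, or if two coordinates change sign.

The free motion ($v=w=0$) conserves

$$W=y^2+\min(x^2,z^2),\qquad D=\frac{x^2-z^2}{2},\qquad S=\sqrt{y^2+\frac{x^2+z^2}{2}} .$$

Let $e_\xi=(1,0,1)/\sqrt2$ and $e_\eta=(1,0,-1)/\sqrt2$, and let $\xi=e_\xi^\top X$ and $\eta=e_\eta^\top X$. Subscripts $\xi,\eta$ denote the same components of other vectors. The free motion satisfies

$$\dot\xi=y\xi,\qquad \dot\eta=-y\eta,\qquad \frac{d}{dt}\arctan\frac yx=-z\quad(x\ne0). \tag{2}$$

The *separatrix* is the set $D=\xi\eta=0$. A free solution with $\xi=0$ and $W=r^2$ is either an equilibrium $(0,\pm r,0)$ or has the form

$$y=r\tanh r(t-t^*),\qquad |x|=|z|=r\operatorname{sech}r(t-t^*). \tag{3}$$

The same holds on $\eta=0$ with $y$ replaced by $-y$. In all these cases $\int_{\mathbb R}|x|\,dt=\int_{\mathbb R}|z|\,dt\le\pi$.

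If $D>0$ and $W=r^2>0$, the free orbit is the closed curve

$$y=r\cos\chi,\qquad z=r\sin\chi,\qquad \dot\chi=x=\pm\sqrt{2D+r^2\sin^2\chi}. \tag{4}$$

## III. Event-Triggered Attitude Consensus with Bounded Torques

### A. Protocols and Event Counts

Consider $N\ge2$ bodies with attitudes $R_i\in SO(3)$:

$$\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i+d_i,\qquad \|\tau_i\|_\infty\le\bar\tau,\quad \|d_i\|\le\epsilon .$$

The measurable disturbance $d_i$, which is absent from [1], represents unmodeled torques. The initial velocities are $\omega_i(0)=\rho\,\omega_i^0$, with fixed $\omega_i^0$ and large $\rho$.

*Definition 1:* For given inertias and initial states, a *protocol* assigns torques $\tau=(\tau_i)$ within the above bound to every disturbance $d=(d_i)$, subject to two conditions.

1) If two disturbances agree on $[0,t)$, so do their torques.

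2) For each $d$ and $i$ there are *event instants* $0=t_i^0<t_i^1<\cdots$, with no finite accumulation point, such that each component of $\tau_i$ is monotone on each $[t_i^h,t_i^{h+1}]$. If there is a last event, the last interval is unbounded.

*Remark 1:* Zero-order holds satisfy condition 2), as do held inputs passed through componentwise first-order filters. The information available to a protocol is limited only by causality. The lower bound below therefore holds for every communication graph.

*Definition 2:* Fix $\Delta>0$. The *consensus time* $T$ is the least time such that

$$\|R_i(t)-R_j(t)\|+\|\omega_i(t)-\omega_j(t)\|\le\Delta\qquad\text{for all } i,j \text{ and all } t\ge T .$$

The *event count* $n_i$ is the number of event instants of body $i$ in $[0,T]$. If no such $T$ exists, then $n_i=\infty$.

For a triaxial body $i$, with its own $B,k_1,k_3,p_2,\lambda_2$, define

$$b_i=\frac{\bar\tau\sqrt{k_1k_3}\,\|p_2\|_1}{\lambda_2},\qquad \Gamma_i=\frac{W(B\omega_i^0)}{4b_i}. \tag{5}$$

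Here $b_i$ is the largest admissible value of $v_y$. We have $\Gamma_i>0$ unless $\omega_i^0$ is a multiple of $p_1$ or $p_3$.

Identical bodies can tumble together without control. The next assumption excludes such common free motions. Let $f_i(\omega)=-J_i^{-1}(\omega\times J_i\omega)$.

*Assumption 1:* There are two bodies $i,j$ with $f_i(\omega)\ne f_j(\omega)$ for all $\omega\neq0$.

Section V shows that this holds for almost all inertias.

*Lemma 1:* Under Assumption 1, if $T<\infty$, then all angular velocities at time $T$ are bounded by a constant.

*Proof:* By homogeneity, $\|(f_i-f_j)(\omega)\|\ge2c_0\|\omega\|^2$ for some $c_0>0$. Let $r=\|\omega_i(T)\|\ge1$, and let $c_1$ be a small constant. On $[T,T+c_1/r]$, the vector $\omega_i$ moves by at most $Cc_1r$, and $\|\omega_i-\omega_j\|\le\Delta$. Hence

$$\dot\omega_i-\dot\omega_j=(f_i-f_j)(\omega_i(T))+O(c_1r^2+r).$$

For small $c_1$ and large $r$, the error is at most $c_0r^2$. Integration gives $2\Delta\ge c_0c_1r$, so $r$ is bounded. Every other angular velocity is within $\Delta$ of $\omega_i(T)$. ∎

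### B. Worst-Case Disturbance

Fix a triaxial body with $\Gamma_i>0$ and omit its index. Fix $\epsilon>0$ and $\vartheta\in(0,1)$. Constants in this subsection and in Section IV-A may depend on both.

Let $W_0=\rho^2W(B\omega^0)$ and $\nu=1/W_0$. Replacing $X(t)$ by $\sqrt\nu\,X(\sqrt\nu\,t)$ turns (1) into

$$\dot X=(yz,-xz,xy)+\nu(v+w),\qquad W(X(0))=1. \tag{6}$$

This change of time does not affect total variations or event counts.

Let $g=(0,y,z)$ where $D\ge0$, and $g=(x,y,0)$ where $D<0$. Then $\|g\|=\sqrt W$. Since $W=y^2+z^2+2\min(D,0)$, we have almost everywhere

$$\dot W=2\nu\,g^\top(v+w). \tag{7}$$

Choose $a>0$ such that $\|w\|\le2a$ implies $\|d\|\le\epsilon$. Choose $m$ such that $\|v\|+2a\le m$ for every admissible torque. Set

$$\kappa=\frac{a\vartheta}{4},\qquad \delta=\frac{a\vartheta}{10m},\qquad K=\frac m\delta,\qquad \ell=\frac{5K}{\kappa}.$$

In particular, $\delta\le\vartheta/20$. With $\mu=\min(|x|,|z|)$, define the continuous field

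$$P(X)=\frac{(\mu\operatorname{sgn}x,\ y,\ \mu\operatorname{sgn}z)}{\max(1,\sqrt W)} .$$

It satisfies $\|P\|\le\sqrt2$, $|P_\xi|\le|\xi|$ and $|P_\eta|\le|\eta|$. Moreover, $g^\top P=W$ when $W\le1$.

The disturbance is

$$w=a\bar P+\kappa(\varsigma_\xi e_\xi+\varsigma_\eta e_\eta). \tag{8}$$

Here $\bar P$ is a held sample of $P(X)$, refreshed whenever $\|P(X)-\bar P\|$ reaches $\nu$. The two signs equal $1$ on $[0,\ell)$. At every positive multiple of $\ell$ they are reset, using left limits, to

$$\varsigma_\xi=\operatorname{sgn}(y\xi+\nu v_\xi),\qquad \varsigma_\eta=\operatorname{sgn}(-y\eta+\nu v_\eta). \tag{9}$$

The first term of (8) penalizes waiting. The second prevents the body from balancing on its intermediate axis.

We have $\|w\|\le\sqrt2(a+\kappa)\le2a$, so the disturbance is admissible. It is piecewise constant, and each new value depends only on the past. By condition 1) of Definition 1, it can be constructed piece by piece against any protocol, for several bodies simultaneously. Its switching times do not accumulate, because $|\dot S|\le m\nu$ bounds $X$ and $\dot X$ on bounded intervals.

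Suppose that $W$ first reaches $\vartheta$ at a finite time $t_1$. Let $t_0$ be the last earlier time with $W=1$, and put $I_0=[t_0,t_1]$. On $I_0$ we have $\vartheta\le W\le1$ and, for small $\nu$,

$$g^\top w\ge a\vartheta-a\nu-\sqrt2\kappa\ge a\vartheta/2. \tag{10}$$

Lemmas 2–4 hold for all sufficiently small $\nu$, uniformly over open intervals $I\subset I_0$.

*Lemma 2:* Both $|\int_Ig_x\,dt|$ and $|\int_Ig_z\,dt|$ are at most $4+\delta|I|$.

*Proof:* By subdivision, it suffices to prove the bound $4$ when $|I|\le4/\delta$.

*Situation 1: $D$ has no zero in $I$.* By symmetry, let $D>0$. Then $g_x=0$, $g_z=z$, $x\ne0$ and $x^2+y^2\ge\vartheta$. By (2) and (6), the derivative of $\arctan(y/x)$ is $-z+O(\nu)$. Thus $|\int_Iz\,dt|\le\pi+O(\nu)$.

*Situation 2: $D$ vanishes at a point of $I$.* At that point $\|X\|\le\sqrt2$. By Grönwall's inequality, $X$ stays within $O(\nu)$ of a free separatrix solution throughout $I$. By (3), both $\int_I|x|\,dt$ and $\int_I|z|\,dt$ are at most $\pi+O(\nu)$. ∎

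*Lemma 3:* The set $Z=\{t\in I_0:|\xi|\le K\nu,\ y\ge0\}$ satisfies

$$|Z\cap I|\le\delta|I|+C(1+\operatorname{Var}_Iv).$$

The same holds with $(\xi,y)$ replaced by $(\eta,-y)$.

*Proof:* Let $L=(L_0+2\ell)/\delta$, with $L_0>0$ chosen below. Consider a window $[s,s+L]\subset I_0$ with $s\in Z$.

On this window, $X$ is within $O(\nu)$ of the free solution that starts from $\xi=0$ and the same $y(s),\eta(s)$. For that free solution, $r^2=W(X(s))+O(\nu)$ and $r\tanh r(t-s)\le y\le r$. We can therefore choose $L_0$, depending only on $\vartheta,\kappa,K$, so that for small $\nu$ the actual solution satisfies

$$y\ge\frac{\sqrt\vartheta}2,\qquad \max y-\min y\le\frac{\kappa}{8K}\qquad\text{on }[s+L_0,s+L]. \tag{11}$$

The variable $\zeta=\xi/\nu$ obeys $\dot\zeta=y\zeta+v_\xi+w_\xi$, and $K\sqrt\vartheta/2>m$. So once $|\zeta|>K$ in $[s+L_0,s+L]$, this remains true until $s+L$.

Call the window *quiet* if $\operatorname{Var}_{(s,s+L)}v\le\kappa/8$. In a quiet window, let $t'$ be the first multiple of $\ell$ with $t'\ge s+L_0$. Suppose that $|\zeta|\le K$ throughout $[t',t'+\ell]$. Then $|\bar P_\xi|\le(K+1)\nu$ there. Put $u=\varsigma_\xi(\zeta-\zeta(t'))$, with the sign chosen at $t'$. By (9), (11) and quietness,

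$$\dot u=yu+\varsigma_\xi\big(y(t)\zeta(t')+v_\xi(t)\big)+\kappa+O(\nu)\ge yu+\frac{3\kappa}4-O(\nu)\ge yu+\frac\kappa2 .$$

Since $u(t')=0$ and $y\geq0$, we get $u(t'+\ell)\ge\kappa\ell/2>2K$, a contradiction. Hence $Z$ occupies at most $L_0+2\ell=\delta L$ of a quiet window.

Cover the closed set $Z\cap\bar I$ from left to right by windows that start in $Z$ and have disjoint interiors. At most one extends beyond $\bar I$. Of the others, the quiet ones contribute at most $\delta|I|$, and at most $8\operatorname{Var}_Iv/\kappa$ are not quiet. This proves the bound. The argument for $(\eta,-y)$ is identical. ∎

*Lemma 4:* We have

$$\Big|\int_Iy\,dt\Big|\le\log W_0+3\delta|I|+C(1+\operatorname{Var}_Iv).$$

*Proof:* Let $\psi=\log\max(|\xi|,K\nu)$. Where $|\xi|>K\nu$, we have $\dot\psi\ge y-m/K=y-\delta$. Elsewhere $\dot\psi=0$ almost everywhere, and $y\le\mathbf 1_Z$ because $|y|\le1$. Thus, almost everywhere on $I_0$,

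$$y\le\dot\psi+\delta+\mathbf 1_Z. \tag{12}$$

On $I_0$ we have $\big||\xi|-S\big|\le2$, as one sees by comparing both quantities with $\max(|x|,|z|)/\sqrt2$. Hence $|\xi|$ increases by at most $4+m\nu|I|$ over $I$. The increase of $\psi$ is therefore at most

$$\log\Big(1+\frac4{K\nu}+\delta|I|\Big)\le\log W_0+C+\delta|I| .$$

Integrating (12) and using Lemma 3 bounds $\int_Iy\,dt$ from above. Replacing $(\xi,y)$ by $(\eta,-y)$ bounds it from below. ∎

The last lemma passes from intervals to arbitrary torques. Variations without a subscript are taken over $I_0$.

*Lemma 5:* Let $F$ be bounded and measurable, and let $A_1,A_2,A_3\ge0$. Suppose that $|\int_IF\,dt|\le A_1+A_2|I|+A_3\operatorname{Var}_Iv$ for every open interval $I\subset I_0$. If $\phi$ has bounded variation and $|\phi|\le m$, then

$$\Big|\int_{I_0}\phi F\,dt\Big|\le A_1\Big(\frac12\operatorname{Var}\phi+m\Big)+m\big(A_2|I_0|+A_3\operatorname{Var}v\big).$$

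*Proof:* The function $\phi$ is an $L^1$ limit of step functions with no larger bound or variation, so let $\phi$ be a step function. For $0<s<m$, the sets $\{\phi>s\}$ and $\{\phi<-s\}$ together consist of $q(s)$ disjoint open intervals, up to finitely many points. Counting their endpoints gives $2\int_0^mq(s)\,ds\le\operatorname{Var}\phi+2m$. Now write

$$\phi=\int_0^m\big(\mathbf 1_{\{\phi>s\}}-\mathbf 1_{\{\phi<-s\}}\big)\,ds$$

and apply the hypothesis to each of these intervals. ∎

## IV. Main Results

### A. Lower Bound for All Protocols

*Theorem 1:* Suppose that Assumption 1 holds, and let $\epsilon>0$ and $\gamma\in(0,1)$. There is $\rho_0$ with the following property. For every $\rho\ge\rho_0$, all initial attitudes and every protocol, there is a piecewise constant disturbance for which

$$n_i\ge(1-\gamma)\,\Gamma_i\,\frac{\rho^2}{\log\rho}$$

holds simultaneously for all triaxial bodies $i$.

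*Proof:* Apply (8) with $\vartheta=\gamma/2$ to each triaxial body with $\Gamma_i>0$, and set $d_i=0$ for the other bodies. We may assume $T<\infty$. Fix one of the disturbed bodies. By Lemma 1, for large $\rho$ its interval $I_0$ exists and ends before the consensus time.

Integrating (7) over $I_0$ and using (10) gives

$$(1-\vartheta)W_0\le2\Big|\int_{I_0}g^\top v\,dt\Big|-a\vartheta|I_0| .$$

Apply Lemma 5 to $(\phi,F)=(v_y,y)$ using Lemma 4, and to $(v_x,g_x)$ and $(v_z,g_z)$ using Lemma 2. The result is

$$2\Big|\int_{I_0}g^\top v\,dt\Big|\le(\log W_0)\operatorname{Var}v_y+C(\operatorname{Var}v+\log W_0)+10m\delta|I_0| .$$

Since $10m\delta=a\vartheta$, the duration cancels, and

$$(1-\vartheta)W_0\le(\log W_0)\operatorname{Var}v_y+C(\operatorname{Var}v+\log W_0). \tag{13}$$

Each torque component varies by at most $2\bar\tau$ on each closed inter-event interval, and $n_i$ such intervals cover the time up to consensus. By (5), $\operatorname{Var}v_y\le2b_in_i$, and also $\operatorname{Var}v\le Cn_i$. Thus

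$$n_i\ge\frac{(1-\vartheta)W_0-C\log W_0}{2b_i\log W_0+C}.$$

Substituting $W_0=4b_i\Gamma_i\rho^2$ and $\log W_0=2\log\rho+O(1)$ completes the proof. ∎

*Remark 2:* The disturbance may be arbitrarily small, but (13) fails without it. If $\epsilon=0$ and $J$ is known, three held torques bring $\|\omega\|$ below any given level.

By symmetry, let $x\ge|z|$. A torque with $v=(-c,0,0)$ gives $\dot D=-cx\le-c\sqrt{2D}$, so it reaches the separatrix, say with $\xi=0$. If also $\eta=0$, a torque along $p_2$ stops the body. Otherwise, coast along (3) until $y>0$ and $|\eta|$ is small. Then apply $v=(0,-c,0)$ until $y=0$. This keeps $\xi=0$ and does not increase $|\eta|$.

### B. Model-Free Self-Triggered Algorithm

Inequality (13) indicates how to use each event fully. The body should stay close to the separatrix and reverse its torque once per flip of the intermediate axis. This requires knowing the separatrix very precisely, which is possible because the disturbance is only a fraction $O(\rho^{-2})$ of the gyroscopic torque.

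*Assumption 2:* Every body is triaxial, with principal moments in a known interval $[\underline\lambda,\overline\lambda]\subset(0,\infty)$. Its initial direction satisfies $W(B\omega_i^0)>0$ and $D(B\omega_i^0)\neq0$.

The last condition excludes two lines and two planes of initial velocities.

Each body runs the following algorithm with a zero-order hold. It measures its own state exactly, and every measurement counts as an event. We omit the index $i$ and normalize $\omega^0$ so that $\rho=\|\omega(0)\|$. This changes $\Gamma\rho^2/\log\rho$ only by a factor $1+o(1)$. Put $\Lambda=\log\rho$. The parameters are $\gamma\in(0,1/2]$ and small constants $\alpha,T_s$, which depend only on $\underline\lambda,\overline\lambda,\bar\tau,\Delta$.

**Algorithm 1: Model-Free Self-Triggered Consensus**

**Step 1 (Identification).** Apply $\tau=0$ on $[0,1/\rho]$. With $M=\lceil\rho\rceil$, record $\varpi_h=\omega(h/(M\rho))/\rho$ for $0\le h\le M$. Let $\hat J$ minimize

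$$Q(A)=\frac1M\sum_{h=1}^M\Big\|A(\varpi_h-\varpi_0)+\frac1{2M}\sum_{l=1}^h\big(\varpi_{l-1}\times A\varpi_{l-1}+\varpi_l\times A\varpi_l\big)\Big\|^2$$

over symmetric $A$ with trace one. Compute $\hat B$ from $\hat J$, and use the symmetries of (1) to arrange $\hat x>|\hat z|$. Hats denote quantities computed from $\hat X=\hat B\omega$, and $(r,\chi)$ are the polar coordinates of $(y,z)$. From the first two rows $\hat B_x,\hat B_y$ of $\hat B$, define

$$\tau^\circ=\bar\tau\,\hat B_x^\top/\|\hat B_x\|,\qquad \tau^*=\bar\tau\operatorname{sgn}\hat B_y^\top .$$

**Step 2 (Approach).** Apply $-\tau^\circ$ and sample with period $\Lambda^2/\rho$, until $\hat D\le\Lambda^3$. Call this instant $t_{-1}$.

**Step 3 (One event per flip).** Put $\chi_h=\pi/2+h\pi$. For $h\ge-1$, measure $\hat D_h,\hat r_h,\hat\chi_h$ at $t_h$ and schedule

$$t_{h+1}=t_h+\int_{\hat\chi_h}^{\chi_{h+1}}\frac{d\chi}{\sqrt{2\hat D_h+\hat r_h^2\sin^2\chi}} . \tag{14}$$

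Take $\hat\chi_{-1}\in[\chi_0-2\pi,\chi_0)$, and for $h\geq 0$ take the branch of $\hat\chi_h$ nearest to $\chi_h$. Apply zero torque for $h=-1$. For $h\ge0$, apply

$$\tau=(1-\gamma)(-1)^h\tau^*+\gamma\operatorname{sgn}(\Lambda^3-\hat D_h)\,\tau^\circ . \tag{15}$$

Stop at the first event with $\hat r_h\le\rho/\Lambda$.

**Step 4 (Damping).** At each event, apply $-\bar\tau\omega/\|\omega\|$ and hold it for the time $T_s/(1+\|\omega\|)$. Stop at the first event with $\|\omega\|\le\alpha$.

**Step 5 (Alignment).** Represent $R$ by modified Rodrigues parameters $\sigma$, initially with $\|\sigma\|\le1$ and then continued without switching. Let $s=\omega+\alpha\sigma$. With period $T_s$, apply $-\bar\tau s/\|s\|$, or zero if $s=0$.

All these torques are admissible, in the case of (15) by convexity. Inertia estimation from free motion (see, e.g., [14]) and sliding control with these parameters [15] are standard. The saving in events comes from Steps 2 and 3.

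*Lemma 6:* Under Assumption 2 and for $\epsilon\le\bar\tau$, we have $\hat J=J/\operatorname{tr}J+O(\rho^{-2})$. With matching choices of axes, $\hat B=B+O(\rho^{-2})$.

*Proof:* Let $\varpi$ be the free solution with $\varpi(0)=\omega^0$. On $[0,1]$ we have $\omega(t/\rho)/\rho=\varpi(t)+O(\rho^{-2})$. The trapezoidal rule has error $O(M^{-2})$ along $\varpi$. Hence $J_*=J/\operatorname{tr}J$ satisfies $Q(J_*)=O(\rho^{-4})$, and the quadratic form $Q$ converges to

$$Q_\infty(A)=\int_0^1\Big\|A(\varpi(t)-\varpi(0))+\int_0^t\varpi\times A\varpi\,dt'\Big\|^2dt .$$

Suppose that $Q_\infty(A)=0$. By analyticity, $A\dot\varpi+\varpi\times A\varpi=0$ on the whole orbit, so $\varpi^\top A\varpi$ is constant. If $D>0$, the orbit (4) is invariant under $y\mapsto-y$ and under $z\mapsto-z$, and it contains points with $xyz\ne0$. The coefficients of $xy,xz,yz$ in $\varpi^\top A\varpi$ must therefore vanish. The case $D<0$ is symmetric.

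Thus $A=\operatorname{diag}(A_1,A_2,A_3)$ in the principal frame. The first and third components of the equation give

$$k_1A_1=A_3-A_2,\qquad k_3A_3=A_2-A_1 .$$

These conditions are independent because $1+k_1\ne0$. Hence $A$ is a multiple of $J$.

It follows that $Q(A)\ge c\|A\|^2$ for traceless $A$ and large $\rho$. Since $Q(\hat J-J_*)\le4Q(J_*)$, the first claim follows. The second follows because the eigenvalues of $J$ are simple. ∎

*Theorem 2:* Suppose that Assumption 2 holds. There are constants $c,C>0$, independent of $\gamma$ and $\epsilon$, with the following property. If $0<\gamma\le1/2$, $\epsilon\le c\gamma$ and $\rho$ is sufficiently large, then for all initial attitudes and all disturbances Algorithm 1 gives

$$T\le C\rho,\qquad n_i\le(1+C\gamma)\,\Gamma_i\,\frac{\rho^2}{\log\rho}\quad\text{for every } i .$$

*Proof:* Write $b=b_i$ and $W_0=4b\Gamma_i\rho^2$, and use the unscaled equation (1). Constants in this proof do not depend on $\gamma$ or $\epsilon$.

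*1) Identification.* Step 1 uses $O(\rho)$ events and changes $W$ and $D$ by $O(1)$. By Lemma 6, as long as $\|X\|=O(\rho)$,

$$\hat X=X+O(1/\rho),\qquad \hat D=D+O(1).$$

Moreover, $BJ^{-1}\tau^\circ=(b^\circ,0,0)+o(1)$ for a constant $b^\circ>0$. The vector $v^*=BJ^{-1}\tau^*$ has $v_y^*=b+o(1)$.

*2) Approach.* While $D>0$, we have $x>|z|$ and $x\ge\sqrt{2D}$. For small $\epsilon$,

$$\dot D=x(v_x+w_x)-z(v_z+w_z)\le-\tfrac12b^\circ\sqrt{2D},\qquad |\dot r|\le C\epsilon+o(1).$$

Thus Step 2 lasts $O(\rho)$ and uses $O(\rho^2/\Lambda^2)$ events. During this time $\|X\|=O(\rho)$, since $\dot S$ is bounded. Hence $D$ changes by $O(\Lambda^2)$ per sample. The step ends with

$$D=\Lambda^3+O(\Lambda^2),\qquad |W/W_0-1|\le C\epsilon+o(1). \tag{16}$$

*3) Accuracy of the self-triggered instants.* We argue by induction on $h$. Suppose that at $t_h$

$$x>0,\qquad D=\Lambda^3+O(\Lambda^2),\qquad \rho/(2\Lambda)\le r\le2\sqrt{W_0}. \tag{17}$$

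In this region, $x=\sqrt{2D+r^2\sin^2\chi}\ge\max(1,|z|)$ and $\dot\chi=x+O(1/r)$. So $dD/d\chi$ and $dr/d\chi$ are bounded. While $\chi$ advances by at most $4\pi$, both $D$ and $r$ therefore change by $O(1)$, and

$$\dot\chi=\big(1+O(\Lambda^{-3})\big)\sqrt{2\hat D_h+\hat r_h^2\sin^2\chi}. \tag{18}$$

Let $F$ be a primitive of the integrand in (14). Then $F'\ge1/(2r)$, and $F$ increases by $O(\Lambda/r)$ over a period. Also $F(\hat\chi_h)-F(\chi(t_h))=O(1/(\rho r))$, because $F'\le1$. By (18), for $t\le t_{h+1}$,

$$F(\chi(t))-F(\chi_{h+1})=t-t_{h+1}+O(\Lambda^{-2}/r).$$

Consequently $\chi$ cannot advance by $4\pi$ before $t_{h+1}$, and

$$\chi(t_{h+1})=\chi_{h+1}+O(\Lambda^{-2}). \tag{19}$$

*4) Effect of one event.* For $h\ge0$, the integrals over $[t_h,t_{h+1}]$ satisfy

$$\int|z|\,dt\le\int x\,dt=\pi+o(1),\qquad \int z\,dt=o(1).$$

The last estimate holds because $\frac d{dt}\arctan(y/x)=-z+O(1/r)$, and $y/x=o(1)$ at both ends by (19). By (18) and (19), both $\int|y|\,dt$ and $(-1)^{h+1}\int y\,dt$ equal

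$$(1+o(1))\int_{-\pi/2}^{\pi/2}\frac{\hat r_h\cos\chi\,d\chi}{\sqrt{2\hat D_h+\hat r_h^2\sin^2\chi}}=(2+o(1))\operatorname{arsinh}\frac{\hat r_h}{\sqrt{2\hat D_h}}=(2+o(1))\Lambda .$$

Insert (15) into $\dot W=2y(v_y+w_y)+2z(v_z+w_z)$ and into the formula for $\dot D$. With

$$\tilde D_h=D(X(t_h))+\tfrac\pi2(1-\gamma)(-1)^hv_x^*,$$

we obtain

$$W(X(t_{h+1}))-W(X(t_h))\le-4\Lambda\big((1-\gamma)b-C\epsilon-o(1)\big), \tag{20}$$

$$\tilde D_{h+1}-\tilde D_h=\pi\gamma b^\circ\operatorname{sgn}(\Lambda^3-\hat D_h)+O(\epsilon)+o(1). \tag{21}$$

For $\epsilon\le c\gamma$ and large $\rho$, the increment (21) is bounded and has the sign of its first term. Since $\hat D_h=\tilde D_h+O(1)$, it follows that

$$|\tilde D_{h+1}-\Lambda^3|\le\max\big(|\tilde D_h-\Lambda^3|,\,C\big).$$

The initial coast changes $D$ and $r$ by $O(1)$, and afterwards $r$ decreases from event to event by (20). Together with (16) and the stopping rule, this proves (17) throughout Step 3, with uniform constants.

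By (16) and (20), the number of events in Step 3 is at most

$$\frac{(1+C\epsilon+o(1))W_0}{4\Lambda\big((1-\gamma)b-C\epsilon-o(1)\big)}\le(1+C\gamma)\,\Gamma_i\frac{\rho^2}{\Lambda}. \tag{22}$$

Each interval with $h\ge0$ lasts $O(\Lambda/r)$ and reduces $r$ by at least $c\Lambda/r$. Hence Step 3 lasts $O(\rho)$.

*5) Damping.* Let $\epsilon\le\bar\tau/4$. If $T_s/\alpha$ is small, then in each hold $\omega$ moves by at most one eighth of its sampled norm. Therefore

$$\tfrac{d}{dt}\,\tfrac12\omega^\top J\omega=\omega^\top(\tau+d)\le-\tfrac12\bar\tau\|\omega\| .$$

Step 4 starts from $\|\omega\|=O(\rho/\Lambda)$. It thus lasts $O(\rho/\Lambda)$ and uses $O(\rho^2/\Lambda^2)$ events.

*6) Alignment.* The kinematics are $\dot\sigma=G(\sigma)\omega$, where $G$ is smooth and $\sigma^\top G(\sigma)=\frac14(1+\|\sigma\|^2)\sigma^\top$. Initially $\|s\|\le2\alpha$. While $\|\sigma\|\le2$ and $s^\top Js\le5\overline\lambda\alpha^2$, we have $J\dot s=\tau+d+O(\alpha^2)$, and $s$ stays within $CT_s$ of its last sample. For small $\alpha$,

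$$\tfrac d{dt}\,\tfrac12s^\top Js\le-\tfrac12\bar\tau\|s\|+CT_s,\qquad \tfrac d{dt}\|\sigma\|^2=\tfrac12(1+\|\sigma\|^2)\big(\sigma^\top s-\alpha\|\sigma\|^2\big).$$

Take $T_s/\alpha$ small. After a time $O(\alpha)$, during which $\sigma$ moves by $O(\alpha^2)$, we have $\|s\|\le CT_s$ permanently. Then $\|\sigma\|$ decreases exponentially until it is below $CT_s/\alpha$, and it stays there. In particular, the stated region is never left. For a suitable $T_s$, we get $\|R-I_3\|+\|\omega\|\le\Delta/2$ permanently after a bounded time.

Every body reaches this state within time $O(\rho)$. So $T=O(\rho)$, and Step 5 contributes $O(\rho)$ events before $T$. All steps other than Step 3 thus contribute $O(\rho^2/\Lambda^2)$ events, and (22) proves the theorem. ∎

*Corollary 1:* Suppose that Assumptions 1 and 2 hold. Let $n^*(\rho,\epsilon)$ be the infimum over protocols of the supremum over disturbances of $\sum_in_i$. Then

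$$\lim_{\epsilon\downarrow0}\,\liminf_{\rho\to\infty}\frac{n^*(\rho,\epsilon)\log\rho}{\rho^2}=\lim_{\epsilon\downarrow0}\,\limsup_{\rho\to\infty}\frac{n^*(\rho,\epsilon)\log\rho}{\rho^2}=\sum_{i=1}^N\Gamma_i .$$

The limits are the same if the infimum is restricted to Algorithm 1 with $\gamma\in(0,1/2]$.

*Proof:* Combine Theorems 1 and 2, and let $\gamma\to0$. ∎

*Remark 3:* Steps 4 and 5 alone reach consensus with order $\rho^2$ events, by sampling at a rate proportional to the spin. The self-triggered condition of [1] similarly forces a rate at least proportional to the sampled augmented error. Under Assumptions 1 and 2 and for small $\epsilon>0$, the best possible improvement over $\rho^2$ is a factor of order $\log\rho$. The time $O(\rho)$ in Theorem 2 is also of optimal order, by Lemma 1 and the boundedness of $\dot S$.

*Remark 4:* Algorithm 1 applies its torques directly, without the coupled compensator of [1]. Like [1], it uses attitudes expressed in a common frame. We do not claim that it minimizes the quadratic performance index of [1].

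## V. Example

This section checks the hypotheses of Theorem 1 by exact calculation. Let $\mathbf 1=(1,1,1)^\top$. The first two inertias in the simulation of [1] are

$$J_1=0.9I_3+0.1\,\mathbf 1\mathbf 1^\top,\qquad J_2=J_1+0.1E,\qquad E=\operatorname{diag}(2,-1,1).$$

Write $\omega=(p,q,r)$ and $s=p+q+r$. Then $f_1(\omega)=-\frac s9\,\omega\times\mathbf 1$. If $f_1(\omega)=f_2(\omega)$, then $Ef_1(\omega)+\omega\times E\omega=0$, that is,

$$s(q-r)=9qr,\qquad s(r-p)=-9pr,\qquad s(p-q)=-27pq .$$

Adding these equations with weights $p,q,r$ gives $pqr=0$. Adding them without weights gives $qr-pr-3pq=0$. Hence two coordinates vanish, and the equations then force the third to vanish. So Assumption 1 holds.

This calculation is valid over $\mathbb C$. The resultant of the three quadratic forms $f_1-f_2$ is therefore a nonzero rational function of the two inertias. Consequently, Assumption 1 holds for almost all inertias.

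Body 2 is triaxial by strict eigenvalue interlacing, since $J_2=\operatorname{diag}(1.1,0.8,1.0)+0.1\,\mathbf 1\mathbf 1^\top$.

Now connect the two bodies with equal weights $a_{12}=a_{21}$, and use the compensator of [1] from $\tau(0)=0$. Componentwise, it reads

$$\dot\tau_i=-2\tau_i+a_{12}\big(\cos^2(\tau_i)\,u_i-\cos^2(\tau_j)\,u_j\big),\qquad\{i,j\}=\{1,2\},$$

where $u_1,u_2$ are held between events. Adding the two equations gives $\tau_2=-\tau_1$. Between consecutive events of the pair, each torque component therefore solves a scalar equation $\dot\tau=-2\tau+k\cos^2\tau$ with constant $k$. Its solution is monotone and cannot leave $[-\pi/2,\pi/2]$, however large $|k|$ is.

Thus every causal, Zeno-free rule for choosing the inputs and events, learned or otherwise, defines a protocol with $\bar\tau=\pi/2$. By Theorem 1, for every $\epsilon>0$ some disturbance either prevents consensus or forces the pair to trigger at least $(\Gamma_2-o(1))\rho^2/\log\rho$ times.

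## VI. Conclusion

For generic rigid bodies with bounded, piecewise monotone torques and small worst-case disturbances, consensus within a fixed tolerance from spin $\rho$ takes order $\rho^2/\log\rho$ events. As the disturbance level tends to zero, the leading constant tends to $\sum_i\Gamma_i$. A self-triggered algorithm with unknown inertias approaches this constant.

Three questions are left open: the exact constant at a fixed disturbance level, the effect of measurement noise, and whether the bound can be attained through the coupled compensator of [1].
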